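# Subsampled Sinkhorn Scaling Is Optimal for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many entries of a cost matrix must be read in order to solve entropic optimal transport. The costs lie in $[0,1]$ and are otherwise arbitrary, the regularization level is $\varepsilon$, and the output must determine every entry of the $n\times n$ optimal plan to relative accuracy $\delta$. Running Sinkhorn's algorithm on a random sample of entries is a natural shortcut, but the number of samples it needs has remained unknown.

We determine the query complexity up to absolute constants. With $\kappa=\exp(1/\varepsilon)$, it is of order $\min\{n^2,\kappa n\log n/\delta^2\}$ for adaptive algorithms and $\min\{n^2,\kappa^2 n\log n/\delta^2\}$ for non-adaptive ones. Both bounds are attained by scaling a subsampled kernel, for arbitrary marginals. For Lipschitz costs on well-spread points in fixed dimension, uniform subsampling needs only a polynomial in $1/\varepsilon$ in place of $\kappa^2$. The analysis leaves out one sample at a time and controls the resulting changes through an electrical network.

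## 1 Introduction

Suppose that two large collections of objects have to be matched, and that evaluating the cost of a pair is expensive. A standard tool for this task in machine learning is entropic optimal transport (Cuturi, 2013). Its solution is obtained by rescaling the rows and columns of a kernel matrix, usually by Sinkhorn's algorithm. This takes time nearly linear in the size of the matrix (Altschuler et al., 2017), which is quadratic in the number of objects. The solution, however, is described by just two vectors. How much of the matrix must be read to find them?

### 1.1 Popular approaches

Two kinds of methods avoid forming the whole kernel.

1. **Geometric approximation.** The kernel is replaced by a low-rank matrix (Altschuler et al., 2019), possibly corrected on nearby pairs (Gasteiger et al., 2021). The guarantees depend on the geometry behind the costs.

2. **Random sparsification.** One samples entries, reweights them, and scales the resulting sparse matrix. This applies to any cost. Li et al. (2023) bound the error in the optimal *value*, under assumptions on the spectral norm and the condition number of the kernel.

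The value says little about where a given object is sent, so we ask for entrywise accuracy of the plan. Some guarantee of this kind is easy to obtain. If the kernel entries differ by a factor of at most $\kappa$, Sinkhorn's iteration contracts at rate $1-\Omega(1/\kappa)$ (Franklin and Lorenz, 1989). Estimating each matrix-vector product to accuracy $\delta/\kappa$ from fresh samples then takes about $\kappa^4n/\delta^2$ queries.

Since $\kappa=\exp(1/\varepsilon)$, the exponent of $\kappa$ decides for which $\varepsilon$ sampling helps at all. To our knowledge, the following questions were open. *What is the correct exponent? Does scaling a single sparse sample attain it? Do adaptive queries help?*

### 1.2 Main contributions

We answer all three questions.

> *The exponent is two without adaptivity and one with it. In both cases, scaling a subsampled kernel is optimal up to an absolute constant.*

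For fixed small $\delta$, it follows that $n^{2-\Omega(1)}$ queries suffice exactly when $\varepsilon\ge(1+\Omega(1))/\log n$. Without adaptivity the threshold doubles. We also give a bound that adapts to the instance, and an algorithm whose running time is optimal up to logarithmic factors.

### 1.3 Notation

We view an $n\times m$ matrix as a set of weights on a complete bipartite graph with $N=n+m$ vertices. The letters $i,j,z$ denote a row, a column and an arbitrary vertex. The symbols $\mathbf 1_z$ and $\mathbf 1_e$ denote the indicators of a vertex and of an edge.

For an edge $e=(i,j)$ and $f\in\mathbb R^N$, put
$$\chi_e=\mathbf 1_i-\mathbf 1_j,\qquad \nabla f_e=f_i-f_j,\qquad \bar f_e=\tfrac12(f_i+f_j),\qquad \operatorname{osc}(f)=\max f-\min f.$$
A matrix $W\ge0$ has Laplacian $L_W=\sum_eW_e\chi_e\chi_e^\top$ and energy $\mathcal E_W(f)=f^\top L_Wf$. Unless stated otherwise, $\lesssim$ hides an absolute constant.

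## 2 Query model and main results

### 2.1 Problem setup

**Transport plan.** Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors, and let $C\in[0,1]^{n\times m}$. The entropic plan $P$ minimizes $\langle C,P\rangle+\varepsilon\sum P_{ij}\log P_{ij}$ over nonnegative matrices with marginals $a,b$. It has the form
$$P_{ij}=u_iK_{ij}v_j,\qquad K_{ij}=\exp(-C_{ij}/\varepsilon)\in[1/\kappa,1],\qquad \kappa=\exp(1/\varepsilon).$$
We call $(u,v)$ the *scaling* of $K$. Every positive matrix has a scaling, unique up to $(cu,v/c)$ (Sinkhorn, 1967). Its *potential* is the vector $x$ with $x_i=\log u_i$ and $x_j=-\log v_j$.

**Queries.** An algorithm knows $a,b,\kappa,\delta$ and reads entries of $K$ one at a time. It is *non-adaptive* if it chooses all locations before seeing any entry.

**Goal.** The output $(\hat u,\hat v)$ is *$\delta$-accurate* if
$$\operatorname{err}(\hat u,\hat v):=\max_{i,j}\Big|\log\frac{\hat u_i\hat v_j}{u_iv_j}\Big|\le\delta .$$
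In that case $\hat u_iK_{ij}\hat v_j$ is within a factor $\exp(\pm\delta)$ of $P_{ij}$ for every pair, queried or not. In terms of potentials, $\operatorname{err}\le\operatorname{osc}(\hat x-x)$.

### 2.2 Algorithms

We keep a constant *floor* $\varphi$ exactly and sample the rest of the kernel. For $\varphi\in[1/\kappa,2]$, let $K^\varphi=K+(\varphi-1/\kappa)\mathbf 1\mathbf 1^\top$, so that $K^{1/\kappa}=K$.

> **Algorithm 1 (subsampled scaling).** The input is a floor $\varphi$, positive probability vectors $\alpha,\beta$, and a sample size $T$.
>
> 1. Draw $e_1,\dots,e_T$ independently from $q_{ij}=(\alpha_i+\beta_j)/N$.
> 2. Form the unbiased estimate of $K^\varphi$ given by $\tilde K=\varphi\mathbf 1\mathbf 1^\top+\frac1T\sum_k\frac{K_{e_k}-1/\kappa}{q_{e_k}}\mathbf 1_{e_k}$.
> 3. Output the scaling of $\tilde K$.

The adaptive method lowers the floor gradually.

> **Algorithm 2 (floor halving).** Let $J=\lceil\log_2\kappa\rceil$ and start from $(\alpha,\beta)=(a,b)$. For $k=0,\dots,J$:
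>
> 1. Set $\varphi_k=2^{J-k}/\kappa$. Set $\delta_k=1$ if $k<J$, and $\delta_J=\delta$.
> 2. Run Algorithm 1 with floor $\varphi_k$ and $T_k=\lceil c_1N\log N/(\varphi_k\delta_k^2)\rceil$, obtaining $(\hat u,\hat v)$.
> 3. Replace $(\alpha,\beta)$ by $(\hat u/\|\hat u\|_1,\hat v/\|\hat v\|_1)$.
>
> Output the last $(\hat u,\hat v)$.

### 2.3 Main results

**Theorem 1.** *Let $\delta\in(0,1]$ and $\kappa\le N$, and let $c_1$ be a sufficiently large absolute constant. Each of the following procedures is $\delta$-accurate with probability at least $1-N^{-8}$.*

1. *Algorithm 1 with $\varphi=1/\kappa$, $(\alpha,\beta)=(a,b)$ and $T=\lceil c_1\kappa^2N\log N/\delta^2\rceil$. It is non-adaptive.*
2. *Algorithm 2. It makes $O(\kappa N\log N/\delta^2)$ queries.*

If $\kappa>N$, reading the whole matrix meets both budgets. Neither budget depends on the smallest entry of $a$ or $b$. Both are optimal.

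**Theorem 2.** *There are absolute constants $c,\delta_0,n_0>0$ such that the following holds for $n=m\ge n_0$, uniform marginals, $\kappa\ge2$ and $\delta\le\delta_0$. Any algorithm that is $\delta$-accurate with probability at least $2/3$ on every kernel makes at least*
$$c\min\{n^2,\ \kappa n\log n/\delta^2\}$$
*queries in the worst case. If it is non-adaptive, it makes at least $c\min\{n^2,\ \kappa^2n\log n/\delta^2\}$.*

*Proof.* See Section 6.

### 2.4 Entrywise control of the scaling error

Theorem 1 follows from two statements. The first describes a single round of sampling.

**Theorem 3.** *Let $(u,v)$ be the scaling of $K^\varphi$. Suppose that $\gamma\alpha\ge u/\|u\|_1$ and $\gamma\beta\ge v/\|v\|_1$ entrywise, and that $T\ge c_2\gamma N\log N/\varphi$ for a large absolute constant $c_2$. With probability at least $1-N^{-10}$, the error of Algorithm 1 relative to $(u,v)$ satisfies*
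$$\operatorname{err}\lesssim\sqrt{\frac{\gamma N\log N}{\varphi T}} .$$

*Proof.* See Section 5.3.

The second says that the potential moves slowly with the floor.

**Lemma 1.** *Let $S\ge0$, let $B$ be positive and of rank one, and let $x^s$ be the potential of $S+sB$. Then $\operatorname{osc}(x^s-x^{s'})\le10|\log(s/s')|$ for all $s,s'>0$.*

*Proof.* See Appendix A.2.

**Proof of Theorem 1.** Suppose the entries of a kernel differ by a factor of at most $\gamma$. The identity $u_i=a_i/\sum_jK_{ij}v_j$ then gives $u/\|u\|_1\le\gamma a$, and likewise $v/\|v\|_1\le\gamma b$. Part 1 is therefore Theorem 3 with $\gamma=\kappa$.

For part 2, the same observation gives $\gamma=2$ in round $0$. Suppose round $k$ has error at most $1$. By Lemma 1, its error relative to the scaling of $K^{\varphi_{k+1}}$ is at most $1+10\log2<8$. Theorem 3 then applies to round $k+1$ with $\gamma=\exp(16)$ and gives error at most $\delta_{k+1}$. There are at most $N^2$ rounds, and their sample sizes grow geometrically. ∎

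### 2.5 Heuristic arguments

Regard $P$ as a network of conductances. To first order, the error at a vertex is a sum of sampling errors weighted by $\nabla g$, where $g$ is the voltage created by injecting unit current at that vertex.

The floor joins each vertex $z$ to the entire opposite side, with some total conductance $\mu_z$. It acts as a leak and forces $\sum_z\mu_zg_z=O(1)$. If every sample on $(i,j)$ has weight at most $\min(\mu_i,\mu_j)/s$, the first-order variance is $O(1/s)$. When $u$ and $v$ are known up to constant factors, this takes about $\kappa Ns$ samples. Before any query they are known only up to a factor $\kappa$, which explains the second power.

The difficulty is the nonlinear remainder. Bounding it edge by edge loses the distance that the current travels, which can be polynomial in $\kappa$. We instead start from a very large sample and delete one point at a time. The first-order changes form a martingale, and Lemma 3 below sums the remainders without this loss.

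### 2.6 Other related works

Landa (2022) and Duan, Lyu and Powell (2026) prove concentration for scalings of random matrices. Rigollet and Stromme (2025) obtain dimension-free rates when points, rather than entries, are sampled, with constants exponential in $1/\varepsilon$. He (2026) bounds the number of Sinkhorn iterations. Sublinear algorithms are known for quantum matrix scaling (van Apeldoorn et al., 2021) and for the value of unregularized transport (Beretta and Rubinstein, 2024). We know of no earlier matching bounds in $\kappa$ for our problem.

Chen, Fan, Ma and Wang (2019) combine leave-one-out comparisons with an inductive entrywise bound that keeps a Laplacian Hessian well conditioned. We use this device along a chain of deletions. Entrywise bounds through effective resistance or algebraic connectivity have been developed for pairwise comparisons by Yang et al. (2024), Yang and Ma (2026), and Han, Luo and Xu (2026).

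Our other ingredients include the classical reverse martingale property of empirical measures and the sampling argument of Spielman and Srivastava (2011). The quantity $\tau$ below is essentially the access time of Lovász and Winkler (1995). Floor halving is a relative of $\varepsilon$-scaling (see Schmitzer, 2019). The logarithm in Theorem 2 arises as it does in noisy computation (Feige et al., 1994).

## 3 Extension: sampling without a floor

The floor can be dropped, leaving a sparse matrix. First let $n=m$ with uniform marginals, and define
$$\rho=n^2\max_{i,j}P_{ij},\qquad \lambda=1-\sigma_2(nP),\qquad \theta=\min\{\rho/\lambda,\ \kappa^2\},$$
where $\sigma_2$ is the second singular value.

**Theorem 4.** *Draw $e_1,\dots,e_T$ independently and uniformly, where $c_3\theta n\log n\le T\le n^2$ for a large absolute constant $c_3$. With probability at least $1-N^{-10}$, the matrix $\frac{n^2}{T}\sum_kK_{e_k}\mathbf 1_{e_k}$ has a scaling, and*
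$$\operatorname{err}\lesssim\sqrt{\frac{\rho\,n\log n}{T}}+\frac{\theta\,n\log n}{T}.$$

*Proof.* See Section 5.3.

The proof also shows that $\rho\le\kappa^2$. Plain uniform subsampling therefore attains the non-adaptive lower bound. On geometric instances it does much better.

**Corollary 1.** *In the setting of Theorem 4, let $\varepsilon,\delta\le1$ and $k=\lceil1/\varepsilon\rceil$. Suppose the rows correspond to points $p_i\in[0,1]^d$ with $|C_{ij}-C_{i'j}|\le\|p_i-p_{i'}\|_\infty$. Suppose also that each grid cube of side $1/k$ contains between $n/(\Lambda k^d)$ and $\Lambda n/k^d$ points. Then*
$$T\gtrsim_{d,\Lambda}\ n\log n\,\big(\varepsilon^{-d}\delta^{-2}+\varepsilon^{-d-2}\delta^{-1}\big)$$
*samples suffice for $\delta$-accuracy, provided $T\le n^2$.*

Sparse matrices can also be handed to fast scaling solvers.

**Corollary 2.** *Let $n=m$, let $\kappa$ and $1/\delta$ be at most $n$, and let all entries of $a,b$ be at least $n^{-O(1)}$. A $\delta$-accurate output can be computed with high probability in $\kappa n\delta^{-2}(\log n)^{O(1)}$ arithmetic operations.*

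*Proofs.* See Appendix B.

## 4 Discussion

The worst-case query complexity is now known up to constants. Several questions remain.

*Instance optimality.* We do not know whether the second term of Theorem 4 has the best dependence on $\lambda$.

*Weaker goals.* Theorem 2 concerns the entrywise accuracy of the plan. It does not apply to estimating only the optimal value.

*Constants.* We have not optimized them, and those in Algorithm 2 are too large to guide practice.

## 5 Analysis for the upper bounds

### 5.1 Preliminaries

Fix a positive matrix $P$ and positive vertex weights $\mu$. Write
$$M=\sum_z\mu_z,\qquad \pi=\mu/M,\qquad \mu_e=\min(\mu_i,\mu_j),\qquad \ell=\log\frac{M}{\min_z\mu_z}\ge\log N .$$
Let $\pi(f)=\sum_z\pi_zf_z$. A matrix $W\ge0$ has *Poincaré constant $c$* if
$$\sum_z\mu_z(f_z-\pi(f))^2\le c\,\mathcal E_W(f)\qquad\text{for all }f.$$
Define the resistances
$$R_e=\sup_f\frac{(\nabla f_e)^2}{\mathcal E_W(f)},\qquad R_z=\sup_f\frac{(f_z-\pi(f))^2}{\mathcal E_W(f)} .$$
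Then $R_e\le2(R_i+R_j)$, and Poincaré constant $c$ implies $R_e\le2c/\mu_e$.

Let $A\ge0$ have connected support. We write $x(A)$ for the vector with $\pi(x)=0$ such that $(A_e\exp(\nabla x_e))_e$ has the marginals of $P$, if one exists. It is unique, because it minimizes $\sum_e(A_e\exp(\nabla x_e)-P_e\nabla x_e)$, which is strictly convex modulo constants.

All our upper bounds come from the following theorem.

**Theorem 5 (scaling perturbation).** *Let $0\le B\le P$, let $q$ be a positive distribution on the edges, and put $\omega_e=(P_e-B_e)/q_e$. Suppose that $\omega_e\le\Theta\mu_e$ for all $e$, where $\Theta\ge1$. For independent $e_1,e_2,\ldots\sim q$, set*
$$A_t=B+\frac1t\sum_{k\le t}\omega_{e_k}\mathbf 1_{e_k}.$$
*Consider either of two cases.*

*(a) The rows and the columns each have $\mu$-mass $M/2$, and $B_{ij}=2\mu_i\mu_j/M$. Put $\Delta=\sqrt{\Theta\log N/T}$.*

*(b) $B=0$, and $P$ has Poincaré constant $1$. With $R_*=\max_zR_z$ computed in $P$, put*
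$$\Delta=\sqrt{\frac{\min\{\Theta\ell,\ \omega_{\max}R_*\}\log N}{T}}+\frac{\Theta\ell}{T}.$$

*If $\Delta$ is below a small absolute constant, then with probability at least $1-N^{-10}$ the vector $x(A_T)$ exists and $\operatorname{osc}(x(A_T))\lesssim\Delta$. In case (b), also $L_{A_T}\succeq L_P/2$ on this event.*

In case (a), $B$ has Poincaré constant $1$. To see this, let $V_1,V_2$ be the $\mu$-weighted variances of $f$ on the two sides, and let $d$ be the difference of its two means. Then
$$\sum_z\mu_z(f_z-\pi(f))^2=\tfrac M2\big(V_1+V_2+\tfrac12d^2\big)\le\tfrac M2\big(V_1+V_2+d^2\big)=\mathcal E_B(f).\tag{1}$$

We need four deterministic lemmas, proved in Appendix A. In each, $W$ has the marginals of $P$ and Poincaré constant $6$, and resistances are computed in $W$. Fix a vertex $o$, and define $g$ and $\tau$ by
$$L_Wg=\mathbf 1_o-\pi,\qquad \min g=1/M,\qquad \tau=\sum_z\mu_zg_z .$$

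**Lemma 2.** *We have $\tau\lesssim\ell$. If both sides have mass $M/2$ and $W_{ij}\ge2c\mu_i\mu_j/M$ for all $i,j$, then $\tau\le1+4/c$.*

**Lemma 3.** *We have $\sum_eW_e\mu_e(\nabla g_e)^2\le\tau$ and $\sum_eW_e\mu_eR_e\bar g_e\lesssim\tau$.*

**Lemma 4.** *If $0\le w\le W_e$ and $wR_e\le1/200$, then $h=x(W-w\mathbf 1_e)$ exists and $\operatorname{osc}(h)\le18wR_e$.*

**Lemma 5.** *Let $0\le D\le W$. If $h=x(W-D)$ exists and $\operatorname{osc}(h)\le1/6$, then*
$$\Big|h_o-\sum_eD_e\nabla g_e\Big|\lesssim\operatorname{osc}(h)\sum_eD_e\bar g_e .$$

### 5.2 Proof of Theorem 5

Let $\mathcal F_t$ be generated by the multiset $\{e_1,\dots,e_t\}$ and by $e_{t+1},e_{t+2},\dots$. These $\sigma$-fields grow as $t$ decreases. Given $\mathcal F_t$, the matrix $A_{t-1}$ is obtained by leaving out one of the $t$ samples, chosen uniformly.

Call $t\ge T$ *good* if $x(A_t)$ exists, $\operatorname{osc}(x(A_t))\le1/2$ and, in case (b), $L_{A_t}\succeq L_P/2$. This event belongs to $\mathcal F_t$. The assumption on $\Delta$ makes $T/(\Theta\log N)$ as large as we wish.

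**Step I: the spectral condition in case (b).** Let $\lambda_t$ be the smallest eigenvalue of $L_P^{-1/2}L_{A_t}L_P^{-1/2}$ on $\mathbf 1^\perp$. For $t=T$, this matrix is a sum of independent positive semidefinite terms of norm at most $2\Theta/T$, and its mean is the identity. The matrix Chernoff bound gives
$$\mathbb P(\lambda_T\le3/4)\le N\exp(-T/(64\Theta)).$$
The variable $(3/4-\lambda_t)_+$ is a convex function of the reverse martingale $A_t$. Doob's maximal inequality therefore yields
$$\mathbb P\Big(\inf_{t\ge T}\lambda_t<1/2\Big)\le3N\exp(-T/(64\Theta))\le N^{-10}/2 .$$

**Step II: leaving out one sample.** Condition on $\mathcal F_t$ for a good $t$, and list the $t$ samples in a fixed order. Introduce
$$A^\circ=B+\frac1{t-1}\sum_{k\le t}\omega_{e_k}\mathbf 1_{e_k}.$$
One gets $A^\circ$ from $A_t$ by multiplying $B$ by $1-1/t$ and then multiplying the whole matrix by $t/(t-1)$. The second operation only shifts the row potentials. Hence $x^\circ=x(A^\circ)$ exists and, using Lemma 1 in case (a),
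$$\operatorname{osc}(x^\circ-x(A_t))\lesssim1/t.\tag{2}$$
In particular $\operatorname{osc}(x^\circ)\le1$.

Put $W_e=A^\circ_e\exp(\nabla x^\circ_e)$. Then $W\ge A_t/3$, so $W$ has Poincaré constant $6$. Lemma 2 gives $\tau\lesssim\tau_*$, where $\tau_*=1$ in case (a) and $\tau_*=\ell$ in case (b).

The $k$th sample contributes the mass $w_k=\omega_{e_k}\exp(\nabla x^\circ_{e_k})/(t-1)$ to $W$. Thus
$$w_k\lesssim\omega_{e_k}/t\le\Theta\mu_{e_k}/t,\qquad \sum_kw_k\mathbf 1_{e_k}\le W.\tag{3}$$
Let $D^k=w_k\mathbf 1_{e_k}$ for $1\le k\le t$, let $D^0=\frac1t\sum_{k\ge1}D^k$, and let $h^k=x(W-D^k)$. Then $x(A_t)=x^\circ+h^0$. If sample $k$ is left out, $x(A_{t-1})=x^\circ+h^k$.

For $k\ge1$, Lemma 4 shows that $h^k$ exists, with
$$\operatorname{osc}(h^k)\lesssim w_kR_{e_k}\lesssim\Theta/t.$$
So $x(A_{t-1})$ exists, and the increment $\zeta_t=x_o(A_{t-1})-x_o(A_t)$ satisfies $|\zeta_t|\lesssim\Theta/t$.

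Write $h^k_o=\sum_eD^k_e\nabla g_e+r_k$. Lemma 5, (3) and Lemma 3 give
$$\frac1t\sum_{k\ge1}|r_k|\lesssim\frac1t\sum_{k\ge1}w_k^2R_{e_k}\bar g_{e_k}\lesssim\frac{\Theta}{t^2}\sum_eW_e\mu_eR_e\bar g_e\lesssim\frac{\Theta\tau_*}{t^2}.$$
Since $\mu_e\bar g_e\le\tau$, Lemma 5 with (2) and (3) also gives
$$|r_0|\lesssim\frac1{t^2}\sum_{k\ge1}w_k\bar g_{e_k}\lesssim\frac{\Theta\tau_*}{t^2}.$$
The linear terms cancel when we average over $k$. Therefore
$$\big|\mathbb E[\zeta_t\mid\mathcal F_t]\big|\lesssim\Theta\tau_*/t^2.\tag{4}$$

For the variance, use $(h_o^k)^2\le w_k^2(\nabla g_{e_k})^2+2|h_o^k||r_k|$. By (3) and Lemma 3,
$$\frac1t\sum_{k\ge1}w_k^2(\nabla g_{e_k})^2\lesssim\frac{\Theta\tau_*}{t^2}.$$
In case (b), the same average is also $\lesssim\omega_{\max}\mathcal E_W(g)/t^2$. Here $\mathcal E_W(g)=R_o\le6R_*$, because $L_W\succeq L_P/6$. Put $V=\Theta$ in case (a) and $V=\min\{\Theta\ell,\omega_{\max}R_*\}$ in case (b). Then
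$$\operatorname{Var}(\zeta_t\mid\mathcal F_t)\lesssim V/t^2+\Theta^2\tau_*/t^3.\tag{5}$$

**Step III: summing the increments.** Run $t$ downward from some $T_1>T$. Stop at $T$, or earlier at the first index that is not good. Apply Freedman's inequality to the centered increments, using (5), and add the drift (4).

After a union bound over $o$, the following holds with probability at least $1-N^{-10}/2$. If $T_1$ is good, then for every $t$ down to and including the stopping index,
$$\|x(A_t)-x(A_{T_1})\|_\infty\lesssim\sqrt{\frac{V\log N}T}+\frac{\Theta(\tau_*+\log N)}T\lesssim\Delta.\tag{6}$$
The constants do not depend on $T_1$.

As $T_1\to\infty$, we have $A_{T_1}\to P$ almost surely, and so $x(A_{T_1})\to0$ by the implicit function theorem. Hence, with probability tending to one, $T_1$ is good and $\|x(A_{T_1})\|_\infty\le\Delta$. On these events and the event of Step I, (6) shows that the stopping index is itself good. It must therefore equal $T$. Letting $T_1\to\infty$ completes the proof. ∎

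### 5.3 Proofs of Theorems 3 and 4

**Theorem 3.** Take $P_{ij}=u_iK^\varphi_{ij}v_j$ and $B_{ij}=\varphi u_iv_j$, with weights
$$\mu_i=\varphi u_i\|v\|_1,\qquad \mu_j=\varphi v_j\|u\|_1.\tag{7}$$
This is case (a) of Theorem 5, and $A_T=\operatorname{diag}(u)\tilde K\operatorname{diag}(v)$. Moreover,
$$\omega_{ij}\le\frac{Nu_iv_j}{\max(\alpha_i,\beta_j)}\le\gamma N\min(v_j\|u\|_1,\ u_i\|v\|_1)=\frac{\gamma N}{\varphi}\mu_e .$$
Apply Theorem 5 with $\Theta=\gamma N/\varphi$. ∎

**Theorem 4.** Multiply $P$ and $u$ by $n$, so that $P$ is doubly stochastic. With $B=0$ we have $\omega_e=n^2P_e\le n\rho$. There are two choices of weights for which $P$ has Poincaré constant $1$.

- Take $\mu\equiv\lambda$, the second eigenvalue of $L_P$. Then $\Theta=n\rho/\lambda$ is admissible, and $\ell=\log(2n)$.
- Take (7) with $\varphi=1/\kappa$, and use (1). These weights lie in $[1/\kappa,1]$, so $\ell\le\log(2n\kappa)$. Since $v_j\le\kappa\|v\|_1/n$ and $u_i\le\kappa\|u\|_1/n$, we get $\omega_e\le n\kappa^2\mu_e$. In particular, $\rho\le\kappa^2$.

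Use the choice with $\Theta=n\theta$. The assumption on $T$ gives $\theta\le n$. Hence $\ell\lesssim\log n$ and $P_e=\omega_e/n^2\le\mu_e$. For any $f$ with $\pi(f)=0$,
$$f_i^2\le2\sum_jP_{ij}(f_i-f_j)^2+2\sum_jP_{ij}f_j^2\le4\mathcal E_P(f).$$
The same holds for columns, so $R_*\le4$. As $\rho\le\theta$, the quantity $\Delta$ is small, and Theorem 5(b) gives the claim. ∎

## 6 Analysis for the lower bounds

### 6.1 Preliminaries

For a positive vector $y$, let $\operatorname{rat}(y)=\max y/\min y$.

**Fact 1.** *If $Q$ is row-stochastic with $k$ columns and all entries at least $1/(2k)$, then $\operatorname{rat}(Qy)\le(1+\operatorname{rat}(y))/2$.*

Indeed, $\operatorname{osc}(Qy)\le\operatorname{osc}(y)/2$ and $\min Qy\ge\min y$.

Put $p=1$ in the adaptive case and $p=2$ in the non-adaptive case. Decreasing $\kappa$ or increasing $\delta$ makes the problem easier. It therefore suffices to prove a bound of order $\kappa^pn\log n/\delta^2$ when
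$$\kappa^p\log n/\delta^2\le c_4n,\tag{8}$$
where $c_4$ is a small constant. If (8) fails, move $(\kappa,\delta)$ toward $(2,\delta_0)$ until equality holds. This gives a bound of order $n^2$.

### 6.2 Proof of Theorem 2

**Step I: the instance.** Let $k=\lfloor n/2\rfloor$ if $p=1$, and $k=\lceil n/(\kappa+1)\rceil$ if $p=2$. Then
$$k\ge\sqrt n,\qquad \kappa\log n/\delta^2\le3c_4k,\qquad t:=(n-k)/k\in[1,\kappa].$$
Set $\xi=220\delta\le1$. Give each of the first $k$ rows an independent uniform label $s_i\in\{0,1\}$, and let
$$\kappa K=\begin{pmatrix}Z&\mathbf 1\mathbf 1^\top\\ \mathbf 1\mathbf 1^\top&t\,\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
Given the labels, the entries of the $k\times k$ block $Z$ are independent. The entry $Z_{ij}$ equals $\kappa$ with probability $(1+s_i\xi)/(4(\kappa-1))$, and equals $1$ otherwise. Its mean is $\nu_{s_i}$, where $\nu_s=(5+s\xi)/4$.

By Chernoff bounds, the following hold with probability $1-o(1)$, for some $\eta\lesssim\sqrt{\kappa\log n/k}\lesssim\sqrt{c_4}\,\delta$.

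- Each label is carried by at least $k/3$ rows.
- Each row $i$ of $Z$ has average $\nu_{s_i}\exp(\pm\eta)$.
- Each column of $Z$ has average $\nu_s\exp(\pm\eta)$ over the rows with label $s$.

**Step II: an accurate output reveals the labels.** Work on this event, and let $(u,v)$ scale $\kappa K$ to be doubly stochastic. Let $U,V$ be the sums of the first $k$ coordinates of $u,v$, and let $U',V'$ be the sums of the others. For $i,j\le k$,
$$1/u_i=\sum_{j\le k}Z_{ij}v_j+V',\qquad 1/v_j=\sum_{i\le k}Z_{ij}u_i+U'.$$

Consider three vectors: $u$ on each of the two label classes, and $v$ on the first $k$ columns. Let $r$ be the largest of their three ratios. Apply Fact 1 to the first identity, and to each label class in the second. Adding positive vectors does not increase the largest ratio, so $r\le\exp(2\eta)(1+r)/2$. Hence $r=1+O(\eta)$, and
$$1/u_i=V\big[\nu_{s_i}(1+O(\eta))+V'/V\big].\tag{9}$$

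We next bound $V'/V$. The scaled mass $S$ of the block $Z$ satisfies $UV\le S\le2UV$. The marginal constraints give $UV'=U'V=k-S$ and $tU'V'\le n-k=tk$. It follows that $(k-S)^2\le Sk$, so $S\ge k/3$. Therefore
$$V'/V=(k-S)/(UV)\le4.$$

For small $c_4$, (9) places each $\log u_i$ within $\delta$ of a value that depends only on $s_i$. The two values differ by at least $\log(1+\xi/21)\ge10\delta$. A $\delta$-accurate output determines every $\log u_i$ to within $\delta$, up to a common shift. Sorting these estimates and cutting at the largest gap thus recovers all the labels.

**Step III: the cost of recovering the labels.** Consider an algorithm making at most $Q_0=c_5k\kappa\log k/\delta^2$ queries to $Z$. Condition on its internal randomness. We may assume that successive new queries to row $i$ reveal successive terms of an i.i.d. sequence attached to that row.

Under either label, the log-likelihood ratio of one term has mean and variance $O(\delta^2/\kappa)$. For small $c_5$, the sum of $\lfloor 2Q_0/k\rfloor$ such terms has absolute mean and variance at most $\frac14\log k$. Call a row *exceptional* if one of its partial sums up to that length exceeds $\frac12\log k$ in absolute value. Kolmogorov's maximal inequality bounds the probability of this by $4/\log k$. With probability $1-o(1)$, at most $k/4$ rows are exceptional.

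At least $k/2$ rows receive at most $2Q_0/k$ queries. So at least $k/4$ rows end with posterior odds between $k^{-1/2}$ and $k^{1/2}$. The likelihood of the transcript factorizes over rows, so the labels are independent under the posterior. The probability of guessing all of them is at most
$$o(1)+\Big(1-\frac1{1+\sqrt k}\Big)^{k/4}=o(1).$$
Together with Step II, this proves the adaptive bound.

For a non-adaptive algorithm with $Q$ queries, permute the rows and the columns independently and uniformly. The expected number of queries landing in $Z$ is at most $Qk^2/n^2$. If $10Qk^2/n^2\le Q_0$, then with probability at least $9/10$ no more than $Q_0$ land there. Conditioning on the permutations, the argument above bounds the success probability by $1/10+o(1)$. Hence
$$Q\gtrsim n^2Q_0/k^2\gtrsim\kappa^2n\log n/\delta^2. \qquad ∎$$

## Appendix A. Proofs of the deterministic lemmas

### A.1 Proof of Lemma 2

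Let $p_s$ be the transition kernel of the continuous-time chain with generator $-\operatorname{diag}(\mu)^{-1}L_W$. It is reversible with respect to $\pi$ and has spectral gap at least $1/6$. The function
$$\phi_z=\int_0^\infty\Big(\frac{p_s(o,z)}{\mu_z}-\frac1M\Big)ds$$
satisfies $L_W\phi=\mathbf 1_o-\pi$ and $\pi(\phi)=0$. The integrand is at least $-\min\{1/M,\ \exp(-s/6)/\min\mu\}$. Hence $\tau=1-M\min\phi\le1+6(1+\ell)$.

For the second claim, put $f=g-1/M$. By symmetry, assume that $f$ vanishes at a row $i$. Then $\sum_jW_{ij}f_j=-(L_Wf)_i\le\mu_i/M$, which gives
$$\sum_j\mu_jf_j\le1/(2c).$$
By Markov's inequality, the columns with $f_j\le s:=2/(cM)$ have mass at least $M/4$.

Summing $L_Wf$ over $\{f>s\}$ shows that $\sum W_e|\nabla f_e|\le1$, where the sum runs over the edges leaving that set. Keeping only the edges to the columns just found gives
$$\frac c2\sum_i\mu_i(f_i-s)_+\le1.$$
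So $\sum_i\mu_if_i\le3/c$, and $\tau\le1+4/c$. ∎

### A.2 Proof of Lemma 1

Let $W$ be the scaled version of $S+sB$, and let $B'$ be the part that comes from $sB$. Take $\mu$ to be the marginals of $B'$. Since $B'$ has rank one, $B'_{ij}=2\mu_i\mu_j/M$. By (1) and Lemma 2, $\tau\le5$ for every $o$.

Differentiating the marginal equations with respect to $\log s$ gives $L_W\dot x=-\sum_eB'_e\chi_e$. Pairing with $g$,
$$|\dot x_o-\pi(\dot x)|\le\sum_{i,j}B'_{ij}(g_i+g_j)=\tau .$$
Thus $\operatorname{osc}(\dot x)\le10$, and it remains to integrate. ∎

### A.3 Proof of Lemma 3

Orient each edge toward its endpoint with smaller $g$. The currents $I_e=W_e|\nabla g_e|$ form an acyclic unit flow from $o$ to $\pi$. By flow decomposition, there is a random path $\Gamma$ from $o$, along which $g$ decreases, that uses $e$ with probability $I_e$ and ends at a vertex $Y\sim\pi$. Let $s_z=\mathbb P(z\in\Gamma)$.

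If $e$ leaves $z$, then $\mu_e|\nabla g_e|\le\mu_zg_z$. The total current leaving $z$ is at most $1$. Summing over $z$ proves the first inequality.

For the second, write $\bar g_e=\min(g_i,g_j)+|\nabla g_e|/2$ and treat the two terms separately.

*The first term.* The product $W_eR_e$ is the probability that $e$ belongs to the weighted random spanning tree (Lyons and Peres, 2016, Chapter 4). Hence $\sum_{e\subseteq S}W_eR_e\le|S|$ for every vertex set $S$. Integrating over the level sets of $z\mapsto\mu_zg_z$ gives
$$\sum_eW_eR_e\,\mu_e\min(g_i,g_j)\le\sum_eW_eR_e\min(\mu_ig_i,\mu_jg_j)\le\tau .$$

*The second term.* We claim that
$$s_zR_z\le12g_z.\tag{10}$$
Let $J_e\le I_e$ be the probability that $\Gamma$ visits $z$ and afterwards uses $e$. Then
$$\sum_eJ_e^2/W_e\le\sum_eJ_e|\nabla g_e|=\mathbb E\big[\mathbf 1\{z\in\Gamma\}(g_z-g_Y)\big]\le s_zg_z .$$
Take $f$ with $\pi(f)=0$. Telescoping from $z$ to $Y$ and applying Cauchy–Schwarz,
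$$s_z|f_z|\le\mathbb E\big[\mathbf 1\{z\in\Gamma\}|f_Y|\big]+\sum_eJ_e|\nabla f_e|\le\sqrt{6s_z\mathcal E_W(f)/M}+\sqrt{s_zg_z\mathcal E_W(f)} .$$
Since $g_z\ge1/M$ and $(1+\sqrt6)^2<12$, this proves (10).

The edges at $z$ carry total current at most $2s_z$. Therefore
$$\sum_eI_e\mu_eR_e\le2\sum_eI_e(\mu_iR_i+\mu_jR_j)\le4\sum_z\mu_zs_zR_z\le48\tau . \qquad ∎$$

### A.4 Proof of Lemma 4

Since $\chi_e\chi_e^\top\preceq R_eL_W$, the Laplacian of $W-sw\mathbf 1_e$ dominates $L_W/2$ for $s\in[0,1]$. By the implicit function theorem, $h(s)=x(W-sw\mathbf 1_e)$ can be continued from $h(0)=0$ as long as $\operatorname{osc}(h(s))\le1$. It satisfies
$$L_s\dot h=w\exp(\nabla h_e)\chi_e,$$
where $L_s\succeq L_W/6$ is the Laplacian of the rescaled matrix.

By the maximum principle, $\dot h$ attains its extremes at the endpoints of $e$. Hence $\operatorname{osc}(\dot h)\le3w\cdot6R_e<1$. The solution therefore continues to $s=1$ and obeys the stated bound. ∎

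### A.5 Proof of Lemma 5

Let $H=\operatorname{osc}(h)$. Since $\pi(h)=0$, we have $\|h\|_\infty\le H$. The marginal equations say that, for every $f$,
$$\sum_e(W_e\nabla h_e-D_e+\psi_e)\nabla f_e=0,\tag{11}$$
where
$$\psi_e=W_e\big(\exp(\nabla h_e)-1-\nabla h_e\big)-D_e\big(\exp(\nabla h_e)-1\big).$$
Note that $|\psi_e|\le W_e(\nabla h_e)^2+2HD_e$. Put
$$Z=H\sum_eD_e\bar g_e,\qquad Q=\sum_eW_e\bar g_e(\nabla h_e)^2 .$$
Then $\sum_e|\psi_e|\bar g_e\le Q+2Z$. Also $|\nabla g_e|\le2\bar g_e$, because $g>0$. We use three test functions in (11).

1. Taking $f=g$ gives $|h_o-\sum_eD_e\nabla g_e|\le2(Q+2Z)$. It remains to show that $Q\lesssim Z$.

2. Taking $f=h$ gives $(1-H)\mathcal E_W(h)\le(H+2H^2)\sum_eD_e$, so $\mathcal E_W(h)\le2H\sum_eD_e$. The Poincaré inequality and $\bar g\ge1/M$ then give $\pi(h^2)\le12Z$.

3. Take $f=gh$, as in Caccioppoli's inequality. We have $\nabla(gh)=\bar g\nabla h+\bar h\nabla g$, and so $|\nabla(gh)|\le3H\bar g$. Moreover,
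$$\sum_eW_e\bar h_e\nabla h_e\nabla g_e=\tfrac12\langle h^2,L_Wg\rangle=\tfrac12\big(h_o^2-\pi(h^2)\big).$$
Consequently
$$Q\le\tfrac12\pi(h^2)+3Z+3H(Q+2Z)\le Q/2+10Z.$$

Thus $Q\le20Z$. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Corollary 1

Constants here depend on $d$ and $\Lambda$. Normalize $P$ to be doubly stochastic. Suppose $p_i$ and $p_{i'}$ lie in the same cube or in adjacent cubes. The two kernel rows agree within a factor $\exp(2)$, so the corresponding rows of $P$ agree within a factor $\exp(4)$. Summing a column over one cube gives $P_{ij}\lesssim k^d/n$, that is, $\rho\lesssim k^d$.

Put $E_i=\sum_jP_{ij}(f_i-f_j)^2$. Comparability of the two rows gives $(f_i-f_{i'})^2\lesssim E_i+E_{i'}$. Let $F_G$ be the mean of $f$ over the rows in the cube $G$. Averaging over pairs of rows yields
$$\sum_G\sum_{i\in G}(f_i-F_G)^2+\frac n{k^d}\sum_{G\sim G'}(F_G-F_{G'})^2\lesssim\mathcal E_P(f).$$
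The grid of cubes has spectral gap of order $k^{-2}$. Hence $\sum_i(f_i-c)^2\lesssim k^2\mathcal E_P(f)$ for some $c$. The same bound follows for the columns by summing
$$(f_j-c)^2\le2\sum_iP_{ij}\big[(f_j-f_i)^2+(f_i-c)^2\big].$$
So $\lambda\gtrsim k^{-2}$, and Theorem 4 applies. ∎

### B.2 Proof of Corollary 2

Run Algorithm 2, but sample all of $K^{\varphi_k}$ without keeping a floor, and multiply each $T_k$ by $O(\log n)$. The weights (7) satisfy $M\le2$ and $\min\mu\ge\min(a,b)/(\kappa+1)$, so $\ell=O(\log n)$. The entries of $K^{\varphi_k}$ are at most $3$. By (1) and the computation in Section 5.3, Theorem 5(b) applies with $\Theta=3\gamma N/\varphi_k$. Thus the exact scaling in round $k$ has error at most $\delta_k/2$, and the exactly scaled sample $W$ has Poincaré constant $6$.

We use the following result of Cohen et al. (2017). Consider a square matrix with $T$ nonzero entries that can be scaled to given marginals. Suppose that its entry sum, and the ratios between entries of each scaling vector, are polynomially bounded. Then inverse-polynomial marginal error can be reached, with high probability, in $T(\log n)^{O(1)}$ operations. These hypotheses hold in every round, since $\kappa$ and the reciprocals of the entries of $a,b,q$ are polynomially bounded.

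It remains to convert marginal error into potential error. Let $h$ be the difference between the computed and exact potentials, normalized by $\pi(h)=0$. Up to signs, the marginal errors form the gradient of the convex function
$$F(h)=\sum_eW_e\big(\exp(\nabla h_e)-1-\nabla h_e\big).$$
If $H=\operatorname{osc}(h)\ge s:=\delta_k/2$, convexity and the Poincaré inequality give
$$H\,\|\operatorname{grad}F(h)\|_1\ge F(h)\ge\frac Hs\,F(sh/H)\gtrsim Hs\min\mu .$$
A sufficiently small inverse-polynomial marginal error therefore forces $H<\delta_k/2$. The induction in the proof of Theorem 1 now goes through unchanged. ∎

## Appendix C. Freedman's inequality and the matrix Chernoff bound

**Lemma 6 (Freedman, 1975).** *Let a martingale $S_k$ start at zero, with increments bounded in absolute value by $b$ and total conditional variance at most $\sigma^2$. Then*
$$\mathbb P\big(\max_k|S_k|\ge s\big)\le2\exp\Big(-\frac{s^2}{2\sigma^2+2bs/3}\Big).$$

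**Lemma 7 (Tropp, 2012).** *Let $X_k$ be independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le b$ and $\sum_k\mathbb EX_k=I$. For $s\in[0,1]$,*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_kX_k\Big)\le1-s\Big)\le d\exp\big(-s^2/(2b)\big).$$
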